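\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\nl}{null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}

\title{Necessary and Sufficient Conditions for an LU Factorization\\ with Bounded Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A singular matrix can have many factorizations $A=LU$ without permutations, and their sizes can differ by arbitrarily large factors. For every real or complex square matrix $A$ and every $c\ge0$, we determine whether $A$ has such a factorization in which all intermediate matrices of the elimination have spectral norm at most $c$. The criterion adds one term to the existence condition of Okunev--Johnson and Darve: the number of singular values of a generalized Schur complement that exceed $c$. This gives an exact formula for the optimal growth, which is attained by a rank-revealing factorization. We also prove versions for unit triangular factors and for factors over a principal ideal domain. For a factorizable rational matrix given exactly, factors with any prescribed positive backward error and nearly optimal growth can be computed in polynomial time. In contrast, if the matrix is known only after rounding and the precision is part of the input, no polynomial-time algorithm finds stable factors whenever they exist, unless $\mathrm P=\mathrm{NP}$.
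\end{abstract}

\noindent\textbf{Keywords:} LU factorization, Singular matrices, Growth factor, Schur complement, Backward stability, NP-hardness

\bigskip

An LU factorization of a square matrix is an identity $A=LU$ with $L$ lower triangular and $U$ upper triangular. No permutation is allowed, and both factors may be singular. Okunev and Johnson~\cite{OJ,JO} determined which matrices over a field have one. In the form given by Darve~\cite{Darve}, the condition is that the integers
\begin{equation}\label{eq:dk}
	d_k=\nl(A[:,1:k])+\nl(A[1:k,:]^T)-\nl(A[1:k,1:k])
\end{equation}
are all non-negative (see Table~\ref{tab:notations} for notation). Darve also treats rank-revealing and unit triangular factors. Okunev~\cite{Okunev} has since derived an equivalent criterion from the rank profile matrix. Block factorizations are studied in~\cite{Cohen}, reductive monoids in~\cite{Putcha}, and non-uniqueness in~\cite{DJM}.

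These existence criteria do not control the size of the factors. The algorithms of~\cite{OJ,Darve} can return arbitrarily large factors for a matrix that has small ones, and Darve leaves open the problem of finding a backward stable algorithm. In this paper we replace the existence theorem by an exact quantitative one, and we use it to study that problem.

\begin{table}[htbp]
	\centering
	\begin{tabular}{ll}
		\toprule
		$A[i:j,k:l]$ & Submatrix; an omitted bound extends to the edge of $A$ \\
		$\rk(A)$, $\nl(A)$ & Rank, and dimension of the right kernel \\
		$\|A\|$, $\|A\|_F$ & Spectral norm and Frobenius norm \\
		$A^*$, $A^+$ & Conjugate transpose and Moore--Penrose inverse \\
		$\sigma_j(A)$ & $j$-th largest singular value; $0$ if $j>\rk(A)$, and $\infty$ if $j\le0$ \\
		$\pi_c(A)$ & Number of singular values strictly larger than $c$ \\
		$\cT_k$ & The $n\times n$ matrices whose first $k$ rows and first $k$ columns vanish \\
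		$e_i$ & Standard basis vector \\
		\bottomrule
	\end{tabular}
	\caption{Notation. Matrices are real or complex unless stated otherwise.}\label{tab:notations}
\end{table}

\paragraph{Growth and stability.}
The \emph{remainders} and the \emph{growth} of triangular factors of size $n$ are
\[
	S_k=L[:,k+1:]\,U[k+1:,:]\quad(0\le k\le n),\qquad g(L,U)=\max_k\|S_k\|.
\]
If the leading principal minors of $A=LU$ are non-zero, the remainders are the Schur complements of Gaussian elimination, padded with zeros. The ratio $g(L,U)/\|A\|$ is then the spectral norm version of the growth factor used in rounding error analysis~\cite{Higham,LLD}. Let $\gamma(A)$ be the infimum of $g(L,U)$ over all LU factorizations of $A$, with $\gamma(A)=\infty$ if there are none. Our main result is
\begin{equation}\label{eq:formula}
	\gamma(A)=\max_{0\le k\le n}\sigma_{d_k+1}(Z_k),
\end{equation}
where $Z_k$ is the generalized Schur complement of Definition~\ref{def:Z}. The theorem of~\cite{OJ,Darve} says that one side of~\eqref{eq:formula} is finite exactly when the other is.

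For a single index $k$, the bound $\|S_k\|\ge\sigma_{d_k+1}(Z_k)$ follows from known results on lowering the rank by perturbing a submatrix~\cite{Demmel,DG}. What is new is that one factorization stays below the largest of these bounds at every step. Formula~\eqref{eq:formula} resembles Arveson's distance formula~\cite{Arveson} and its low-rank versions~\cite{DV,RW}, which concern the off-diagonal blocks of a matrix. Our results are as follows.
\begin{itemize}
	\item Optimal growth: formula~\eqref{eq:formula} holds for all real and complex square matrices (Theorem~\ref{thm:main}). A rank-revealing factorization attains it (Corollary~\ref{cor:rr}).
	\item Computation: from exact rational data, the optimum can be approached to any accuracy in polynomial time (Theorem~\ref{thm:alg}).
	\item Unit triangular factors: if $L$ can be taken unit triangular, the optimal growth under this constraint is $\max_k\|Z_k\|$ (Theorem~\ref{thm:unit}).
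	\item Integral factors: the existence theorem extends from fields to principal ideal domains (Theorem~\ref{thm:pid}).
	\item Rounded data: it is NP-hard to decide whether a matrix lies within a given distance of one with small growth, even with exponential gaps (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}). The distances in this result are exponentially small.
\end{itemize}

\paragraph{Organization of paper.}
Section~\ref{sec:classical} collects the known facts that we need. Section~\ref{sec:main} proves~\eqref{eq:formula}. Sections~\ref{sec:unit} and~\ref{sec:pid} treat unit triangular and integral factors, and Section~\ref{sec:hard} proves the hardness results. The Appendix analyzes the algorithm.

\section{Classical results}\label{sec:classical}

The results of this section are known, and we include their short proofs. The first one lets us work with remainders instead of factors.

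\begin{lemma}\label{lem:chain}
	Over a field or a principal ideal domain, $S_0,\dots,S_n$ are the remainders of an LU factorization of $A$ if and only if
	\[ S_0=A,\qquad S_k\in\cT_k,\qquad \rk(S_{k-1}-S_k)\le1\qquad(1\le k\le n). \]
\end{lemma}

\begin{proof}
	Remainders satisfy $S_{k-1}-S_k=L[:,k]\,U[k,:]$, so the conditions are necessary. Conversely, the columns of $S_{k-1}-S_k\in\cT_{k-1}$ generate a free module of rank at most one. So this matrix is the product of a column and a row whose first $k-1$ entries vanish. Take these as $L[:,k]$ and $U[k,:]$. Since $S_n=0$, the sums telescope to the given matrices.
\end{proof}

Growth determines the size of the factors up to a factor $2n$. We always have $g(L,U)\le\|L\|\|U\|$. If we choose $L[:,k]$ and $U[k,:]$ of equal length in the proof above, then
\[ \|L\|_F\|U\|_F=\sum_k\|S_{k-1}-S_k\|\le2n\,g(L,U). \]

\begin{definition}\label{def:Z}
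	Partition $A=\left(\begin{smallmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{smallmatrix}\right)$ with $A_{11}$ of size $k$. Let the rows of $X_k$ and the columns of $Y_k$ be bases of
	\[
		\mathcal X_k=\{x: xA_{21}\in\text{row space of }A_{11}\},\qquad
		\mathcal Y_k=\{y: A_{12}y\in\text{column space of }A_{11}\},
	\]
	respectively. With any $A_{11}^-$ such that $A_{11}A_{11}^-A_{11}=A_{11}$, set
	\[ Z_k=X_k(A_{22}-A_{21}A_{11}^-A_{12})Y_k. \]
	Whenever norms or singular values are involved, the two bases are orthonormal. We put $Z_0=A$ and $d_0=0$. The matrix $Z_n$ is empty.
\end{definition}

The choice of $A_{11}^-$ does not matter: if $xA_{21}=x'A_{11}$ and $A_{12}y=A_{11}y'$, then $xA_{21}A_{11}^-A_{12}y=x'A_{11}y'$. If $A_{11}$ is invertible, we can take $X_k=Y_k=I$, and $Z_k$ is the usual Schur complement. We also write
\[ m_k=k-d_k=\rk(A[:,1:k])+\rk(A[1:k,:])-\rk(A[1:k,1:k]). \]

\begin{lemma}[Marsaglia and Styan~\cite{MS}]\label{lem:rank}
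	Over any field, if $T\in\cT_k$ has trailing block $T_{22}$, then
	\[ \rk(A-T)=m_k+\rk(Z_k-X_kT_{22}Y_k). \]
\end{lemma}

\begin{proof}
	Invertible operations within the first $k$ rows, or within the first $k$ columns, change neither side. So we may assume $A_{11}=I_\rho\oplus0$. Eliminating $I_\rho$ from $A-T$ leaves
	\[ \begin{pmatrix}0&B\\C&D\end{pmatrix},\qquad D=A_{22}-A_{21}(I_\rho\oplus0)A_{12}-T_{22}. \]
	Here $\ker B=\mathcal Y_k$, the left kernel of $C$ is $\mathcal X_k$, and $m_k=\rho+\rk B+\rk C$. The kernel of this matrix consists of the vectors $(z,Y_kw)$ with $Cz=-DY_kw$. Such a $z$ exists exactly when $X_kDY_kw=0$. So the nullity is $\nl(C)+\nl(X_kDY_k)$, and the rank is $\rk B+\rk C+\rk(X_kDY_k)$.
\end{proof}

\begin{corollary}[see \cite{Demmel,DG}]\label{cor:cut}
	For every integer $b$, with $\min\emptyset=\infty$,
	\[ \min\{\|T\|: T\in\cT_k,\ \rk(A-T)\le b\}=\sigma_{b-m_k+1}(Z_k). \]
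\end{corollary}

\begin{proof}
	The matrix $W=X_kT_{22}Y_k$ has norm at most $\|T\|$. Every $W$ arises with equality, from $T_{22}=X_k^*WY_k^*$. By Lemma~\ref{lem:rank}, the minimum is therefore the distance from $Z_k$ to the matrices of rank at most $b-m_k$. The Eckart--Young--Mirsky theorem gives its value.
\end{proof}

\section{General necessary and sufficient condition for bounded growth}\label{sec:main}

We start with an example. For $0<\delta\le1$, consider
\begin{equation}\label{eq:example}
	A=\begin{pmatrix}0&0&0\\0&\delta&1\\0&1&0\end{pmatrix}
	=\begin{pmatrix}0&0\\1&0\\\delta^{-1}&1\end{pmatrix}\begin{pmatrix}0&\delta&1\\0&0&-\delta^{-1}\end{pmatrix}
	=\begin{pmatrix}0&0\\0&1\\1&0\end{pmatrix}\begin{pmatrix}0&1&0\\0&\delta&1\end{pmatrix}.
\end{equation}
The algorithms of~\cite{OJ,Darve} pivot on $\delta$. Up to scaling they return the first factorization, whose growth is at least $1/\delta$. The second has growth $\|A\|\le2$. Here $Z_2=(-1/\delta)$ is large, but $d_2=1$: the zero row and column supply a spare rank-one term.

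In general, each unit of slack in the inequality $d_k\ge0$ pays for one large singular value of $Z_k$.

\begin{property}\label{prop:c}
	The matrix $A$ has size $n$, the number $c\ge0$ is given, and for $k=0,\dots,n$,
	\[ \nl(A[1:k,1:k])+\pi_c(Z_k)\le\nl(A[:,1:k])+\nl(A[1:k,:]^T). \]
	Equivalently, $\sigma_{d_k+1}(Z_k)\le c$ for $k=0,\dots,n$.
\end{property}

\subsubsection*{Informal description: elimination in reverse}

Call $T$ \emph{$k$-admissible} if $T\in\cT_k$ and $\rk(A-T)\le k$. By Corollary~\ref{cor:cut}, Property~\ref{prop:c} says that for each $k$ there is a $k$-admissible matrix $T_k$ of norm at most $c$. These matrices are chosen independently, so $T_{k-1}-T_k$ may have high rank, and Lemma~\ref{lem:chain} does not apply to them. We build the remainders backwards from $S_n=0$ instead. At each step, $T_{k-1}$ serves only to find a rank-one correction of $S_k$ that keeps the norm at most $c$.

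\subsection{Rank theorem}

The correction is supplied by the following exchange lemma. The first half of its proof is the standard argument for enlarging a semidefinite subspace of an indefinite inner product space~\cite{GLR}. The second half is a rank reduction of Wedderburn type~\cite{CFG}, chosen so that the norm bound is preserved.

\begin{lemma}\label{lem:exchange}
	Let $S,T\in\cT_k$ satisfy $\|S\|\le c$, $\|T\|\le c$, and $\rk(A-T)<\rk(A-S)$. Then there is $S'\in\cT_k$ with
	\[ \|S'\|\le c,\qquad\rk(S'-S)=1,\qquad\rk(A-S')=\rk(A-S)-1. \]
\end{lemma}

\begin{proof}
	Put $Q=0_k\oplus I_{n-k}$. Then $\|Sz\|\le c\|Qz\|$ and $\|Tz\|\le c\|Qz\|$ for all $z$. Define
	\[ H=c^2Q-A^*A,\qquad V=\ker(A-S),\qquad W=\ker(A-T). \]
	We have $\dim W>\dim V$. The Hermitian form $H$ is positive semidefinite on $W$, because $A=T$ there.

	We claim that some $w\in W\setminus V$ is $H$-orthogonal to $V$. Let $V_0$ be the space of vectors in $V\cap W$ that are $H$-orthogonal to $V$. Each $v\in V_0$ has $v^*Hv=0$, so by the Cauchy--Schwarz inequality on $W$ it is $H$-orthogonal to all of $W$. Hence $H$-orthogonality to $V$ imposes at most $\dim V-\dim V_0$ linear conditions on a vector of $W$. The space of solutions has dimension larger than $\dim V_0$, and it meets $V$ in $V_0$. This proves the claim.

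	With such a $w$, define
	\begin{equation}\label{eq:update}
		x=(T-S)w,\qquad y=c^2Qw-S^*Tw,\qquad S'=S+\frac{xy^*}{y^*w}.
	\end{equation}
	Since $w\in W\setminus V$, we have $x=(A-S)w\ne0$. The denominator is non-zero, because
	\[ 2\re(y^*w)=2c^2\|Qw\|^2-2\re\big((Tw)^*Sw\big)\ge\|Tw-Sw\|^2>0. \]
	The first $k$ entries of $x$ and $y$ vanish. So $S'\in\cT_k$ and $\rk(S'-S)=1$.

	For $v\in V$ we have $y^*v=c^2w^*Qv-(Aw)^*Av=w^*Hv=0$, and so $S'v=Av$. Also $S'w=Tw=Aw$. Thus $\ker(A-S')$ contains $V$ and $w$, and the rank drops by one.

	Finally, write an arbitrary vector as $z=z_0+\lambda w$ with $y^*z_0=0$. Then $S'z=Sz_0+\lambda Tw$, and
	\[
		c^2\|Qz\|^2-\|S'z\|^2=\big(c^2\|Qz_0\|^2-\|Sz_0\|^2\big)+|\lambda|^2\big(c^2\|Qw\|^2-\|Tw\|^2\big)+2\re(\bar\lambda\,y^*z_0).
	\]
	The first two terms are non-negative and the third is zero. Hence $\|S'\|\le c$.
\end{proof}

\subsection{Necessary condition}

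Suppose that $A=LU$ with $g(L,U)\le c$. The matrix $A-S_k=L[:,1:k]\,U[1:k,:]$ has rank at most $k$, so $S_k$ is $k$-admissible. Corollary~\ref{cor:cut} with $b=k$ gives $\sigma_{d_k+1}(Z_k)\le\|S_k\|\le c$. This is Property~\ref{prop:c}.

\subsection{Sufficient condition}

\begin{theorem}\label{thm:main}
	A real or complex square matrix $A$ has an LU factorization over the same field with $g(L,U)\le c$ if and only if it satisfies Property~\ref{prop:c}. Consequently
	\[ \gamma(A)=\max_{0\le k\le n}\sigma_{d_k+1}(Z_k), \]
	and the infimum defining $\gamma(A)$ is attained whenever it is finite.
\end{theorem}

\begin{proof}
	Only sufficiency remains. By Corollary~\ref{cor:cut}, there are $k$-admissible matrices $T_k$ with $\|T_k\|\le c$. We construct $k$-admissible matrices $S_k$ with $\|S_k\|\le c$ by downward induction from $S_n=0$.

	Suppose that $S_k$ has been constructed and $k\ge1$. Note that $S_k\in\cT_k\subset\cT_{k-1}$.

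	Case 1: $\rk(A-S_k)\le k-1$. Take $S_{k-1}=S_k$.

	Case 2: $\rk(A-S_k)=k$. Apply Lemma~\ref{lem:exchange} in $\cT_{k-1}$ with $S=S_k$ and $T=T_{k-1}$, and take $S_{k-1}=S'$.

	In both cases $S_{k-1}$ is $(k-1)$-admissible, $\|S_{k-1}\|\le c$, and $\rk(S_{k-1}-S_k)\le1$. The only $0$-admissible matrix is $A$, so $S_0=A$. Lemma~\ref{lem:chain} gives the factorization.
\end{proof}

The same induction allows bounds that decrease with $k$ and updates of any prescribed ranks.

\begin{theorem}\label{thm:main2}
	Let $0=b_0\le b_1\le\dots\le b_n$ be integers, and let $c_0\ge c_1\ge\dots\ge c_n\ge0$. There exist matrices $S_k\in\cT_k$ with
	\[ S_0=A,\qquad\rk(S_{k-1}-S_k)\le b_k-b_{k-1}\quad(k\ge1),\qquad\|S_k\|\le c_k\quad(k\ge0) \]
	if and only if $\sigma_{b_k-m_k+1}(Z_k)\le c_k$ for $k=0,\dots,n$.
\end{theorem}

\begin{proof}
	Such matrices satisfy $\rk(A-S_k)\le b_k$, so Corollary~\ref{cor:cut} gives necessity.

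	Conversely, that corollary provides $T_k\in\cT_k$ with $\rk(A-T_k)\le b_k$ and $\|T_k\|\le c_k$. Start with $S_n=T_n=0$. Suppose that $S_k\in\cT_k$ has $\rk(A-S_k)\le b_k$ and $\|S_k\|\le c_k\le c_{k-1}$. Starting from $S=S_k$, apply Lemma~\ref{lem:exchange} in $\cT_{k-1}$, with $T=T_{k-1}$ and $c=c_{k-1}$, until $\rk(A-S)\le b_{k-1}$. This takes at most $b_k-b_{k-1}$ applications. Let $S_{k-1}$ be the result. Since $b_0=0$, we end with $S_0=A$.
\end{proof}

\begin{corollary}\label{cor:rr}
	Let $A$ have rank $r$ and an LU factorization. Then a single factorization minimizes all the quantities $\max_{j\ge k}\|S_j\|$, $0\le k\le n$, at once, and the minima are $\max_{j\ge k}\sigma_{d_j+1}(Z_j)$. It can be taken rank-revealing, with $L$ of size $n\times r$ and $U$ of size $r\times n$.
\end{corollary}

\begin{proof}
	The lower bounds come from Corollary~\ref{cor:cut}. To attain them, apply Theorem~\ref{thm:main2} with $b_k=k$ and $c_k=\max_{j\ge k}\sigma_{d_j+1}(Z_j)$. For $j\ge r$ the zero matrix is $j$-admissible. So $c_k=0$ and $S_k=0$ for $k\ge r$.
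\end{proof}

\subsection{Implementation}

The update~\eqref{eq:update} needs only rational operations. This leads to the following algorithmic result, which is proved in the Appendix.

\begin{theorem}\label{thm:alg}
	There is a deterministic algorithm that takes a rational square matrix $A$ and a rational $\eta>0$, and runs in time polynomial in their bit length. If $A$ has no LU factorization, it reports this. Otherwise it returns rational triangular factors with
	\[ \|A-LU\|\le\eta,\qquad g(L,U)\le\gamma(A)+\eta. \]
\end{theorem}

The algorithm uses multiple-precision arithmetic and needs $A$ exactly. Section~\ref{sec:hard} explains why the second requirement matters.

\section{Unit triangular factors}\label{sec:unit}

If $L$ must have unit diagonal, no singular value of $Z_k$ can be discarded. The equality of nullities below is the existence condition in~\cite{Darve}.

\begin{theorem}\label{thm:unit}
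	The matrix $A$ has a factorization $A=LU$ with $L$ unit lower triangular and $g(L,U)\le c$ if and only if
	\[ \nl(A[1:k,1:k])=\nl(A[:,1:k])\quad\text{and}\quad\|Z_k\|\le c\qquad(0\le k\le n). \]
\end{theorem}

\begin{proof}
	Note first that the equality of nullities implies $m_k=\rk(A[1:k,:])$.

	\noindent\textbf{Condition is necessary.} The matrices $L[1:k,1:k]$ and $L[:,1:k]$ are injective. So $A[1:k,1:k]$ and $A[:,1:k]$ both have the same kernel as $U[1:k,1:k]$. Moreover,
	\[ \rk(A-S_k)=\rk(U[1:k,:])=\rk(A[1:k,:])=m_k. \]
	Corollary~\ref{cor:cut} with $b=m_k$ gives $\|Z_k\|\le\|S_k\|\le c$.

	\noindent\textbf{Condition is sufficient.} Each difference $m_k-m_{k-1}$ is $0$ or $1$. Let $J$ be the set of $k$ for which it is $1$. Apply Theorem~\ref{thm:main2} with $b_k=m_k$ and $c_k=c$. We obtain $A=LU$ with $g(L,U)\le c$, where $L[:,k]=0$ and $U[k,:]=0$ for $k\notin J$.

	Since $A[1:k,:]=L[1:k,1:k]\,U[1:k,:]$, the block $L[1:k,1:k]$ has rank at least $m_k$. Exactly $m_k$ of its columns are indexed by $J$, so all of these are non-zero. For $k\in J$ its last column is $l_{kk}e_k$, and hence $l_{kk}\ne0$. For these $k$, divide $L[:,k]$ by $l_{kk}$ and multiply $U[k,:]$ by $l_{kk}$. For $k\notin J$, set $L[:,k]=e_k$. These changes do not affect the remainders.
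\end{proof}

Transposition gives the result for a unit upper triangular $U$. In example~\eqref{eq:example}, either normalization forces growth at least $1/\delta$.

\section{Integral factors}\label{sec:pid}

Theorem~\ref{thm:main} has an arithmetic counterpart, in which denominators play the role of large singular values. Let $R$ be a principal ideal domain. By invertible row and column operations over $R$, a matrix $Z$ over the fraction field can be brought to its Smith--McMillan form. This form is diagonal, and its non-zero entries are reduced fractions $\alpha_i/\beta_i$ with $\alpha_i\mid\alpha_{i+1}$ and $\beta_{i+1}\mid\beta_i$. Let $\nu(Z)$ be the number of these entries that do not lie in $R$. Then
\begin{equation}\label{eq:nu}
	\nu(Z)=\min\{\rk(Z-W): W\text{ has entries in }R\}.
\end{equation}
To see this, take $Z$ in diagonal form and put $\nu=\nu(Z)$. Subtracting the entries that lie in $R$ leaves rank $\nu$. For the lower bound, assume $\nu\ge1$ and choose a prime dividing $\beta_\nu$. Multiply row $i$ of $Z-W$ by $\beta_i$ for each $i\le\nu$. Modulo that prime, the leading minor of order $\nu$ becomes $\alpha_1\cdots\alpha_\nu$, which is non-zero.

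For $A$ over $R$, we apply Definition~\ref{def:Z} over the fraction field, using $R$-bases of $\mathcal X_k\cap R^{n-k}$ and $\mathcal Y_k\cap R^{n-k}$. These submodules have torsion-free quotients, so they are direct summands. Hence $X_k$ has a right inverse $X_k'$ and $Y_k$ has a left inverse $Y_k'$ over $R$.

\begin{theorem}\label{thm:pid}
	A square matrix $A$ over a principal ideal domain $R$ has an LU factorization with both factors over $R$ if and only if, for $k=1,\dots,n$,
	\[ \nl(A[1:k,1:k])+\nu(Z_k)\le\nl(A[:,1:k])+\nl(A[1:k,:]^T). \]
\end{theorem}

\begin{proof}
	The condition reads $\nu(Z_k)\le d_k$, and it holds trivially for $k=0$. The remainders of a factorization over $R$ are admissible and have entries in $R$. So necessity follows from Lemma~\ref{lem:rank} and~\eqref{eq:nu}.

	For sufficiency, start with $S_n=0$. Suppose that $S_{k+1}$ is $(k+1)$-admissible with entries in $R$. If $\rk(A-S_{k+1})\le k$, take $S_k=S_{k+1}$. Otherwise, let $D$ be the trailing block of $S_{k+1}$ of size $n-k$, and put $Z=Z_k-X_kDY_k$. By Lemma~\ref{lem:rank} and~\eqref{eq:nu},
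	\[ \rk Z=d_k+1>\nu(Z_k)=\nu(Z). \]
	So the Smith--McMillan form of $Z$ has a non-zero entry in $R$. That entry gives a rank-one matrix $W$ over $R$ with $\rk(Z-W)=d_k$. By Lemma~\ref{lem:rank}, the matrix $S_k=S_{k+1}+(0_k\oplus X_k'WY_k')$ is $k$-admissible. We end with $S_0=A$, and Lemma~\ref{lem:chain} applies.
\end{proof}

If $R$ is a field, then $\nu=0$ and we recover the theorem of~\cite{OJ,Darve}.

\section{Rounded data}\label{sec:hard}

The function $\gamma$ is discontinuous. If a matrix is known only up to rounding, we must therefore look for a matrix of small growth in a neighborhood of the data. This problem is intractable.

\begin{theorem}\label{thm:hard}
	There is an absolute constant $c_*$ with the following property. Fix a polynomial $p$ and put $K=2^{p(n)}$. Given a rational matrix $A$ of size $n$ with $1\le\|A\|\le2$, and a rational $\varepsilon>0$ in binary, it is NP-hard to distinguish between the following cases:
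	\begin{enumerate}
		\item some real $A'$ with $\|A-A'\|\le\varepsilon$ has $\gamma(A')\le c_*$;
		\item every real or complex $A'$ with $\|A-A'\|\le K\varepsilon$ has $\gamma(A')>K$.
	\end{enumerate}
\end{theorem}

The proof occupies the next three subsections. Enlarging $p$ only strengthens the statement, so we assume that $p$ has integer coefficients and $p(n)\ge n$. We use the following result of Darmann and D\"ocker~\cite{DD}. Satisfiability is NP-complete for formulas in which each clause has three distinct literals, either all positive or all negative, and each variable occurs at most four times.

\subsection{Construction}

Take such a formula with variables $1,\dots,r$, and put $N=2r$. For a clause with set of variables $\mathcal C$, define two vectors in $\mathbb R^N$:
\[ a=\sum_{s\in\mathcal C}e_{r+s},\qquad b=e_{r+\min\mathcal C}+\sum_{s\in\mathcal C}e_s. \]
They satisfy $a^Tb=1$. Form a list of pairs $(v_j,w_j)$, $j=1,\dots,M$, in this order:
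\begin{itemize}
	\item the \emph{opening} pairs $(-e_s,e_s)$ for $s=1,\dots,r$;
	\item for each clause, the two pairs $(b,a),(-b,a)$ if it is positive, or $(a,b),(-a,b)$ if it is negative;
	\item the \emph{closing} pairs $(e_s,e_s),(e_{r+s},e_{r+s})$ for $s=1,\dots,r$.
\end{itemize}
Let $B$ have columns $v_j$ and let $C$ have rows $w_j^T$. Put
\[ B_j=B[:,j+1:],\qquad C_j=C[j+1:,:],\qquad\Theta_j=B_jC_j. \]
Then $\Theta_0=BC=0_r\oplus I_r$. We call $j$ a \emph{test} if it is the first pair of a clause. For a test, $\Theta_j=I-ba^T$ if the clause is positive, and $\Theta_j=I-ab^T$ if it is negative. Every other $\Theta_j$ is diagonal.

For an $N\times N$ matrix $G$, define
\[
	\cA(G)=\begin{pmatrix}G+BC&B&0&0\\C&I_M&0&0\\0&0&0&I_r\\0&0&I_r&0\end{pmatrix},\qquad W_j=G+\Theta_j.
\]
The size is $n=4r+M$. We call the four groups of indices the \emph{head}, the \emph{steps}, the \emph{guards}, and their \emph{partners}. We reorder the rows and columns of $\cA(G)$ once and for all, moving guard $s$ to just after the closing step $(e_{r+s},e_{r+s})$. Eliminating the first $j$ steps turns the head block into $W_j$.

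Let $\kappa$ be a sufficiently large absolute integer constant, and set
\[ t=K^{-\kappa},\qquad\delta=t^{5r},\qquad\varepsilon=2\delta^2, \]
\[ \Delta=\delta\diag(t,t^2,\dots,t^r,t^{-1},t^{-2},\dots,t^{-r})\oplus I_{n-N},\qquad A=\Delta\,\cA(0)\,\Delta. \]
These data have polynomial bit length. The trailing block of $A$ of size $n-N$ is a permutation matrix, and all other entries have modulus at most $t^{4r}$. So $1\le\|A\|\le2$.

The matrix $G$ will encode a truth assignment that the scaling by $\Delta$ hides below the tolerance $\varepsilon$. The guards force each variable to take one value, and the tests check the clauses.

\subsection{Satisfiable formulas}

Fix a satisfying assignment. Let $G$ be the direct sum, over the index pairs $\{s,r+s\}$, of the blocks
\[ G_s=\begin{pmatrix}1&0\\1&0\end{pmatrix}\text{ if $s$ is true},\qquad G_s=\begin{pmatrix}1&1\\0&0\end{pmatrix}\text{ if $s$ is false}. \]
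Put $A'=\Delta\,\cA(G)\,\Delta$. Block $s$ of $A'-A$ has two non-zero entries, $\delta^2t^{2s}$ and $\delta^2$, so $\|A-A'\|\le\varepsilon$. Since $\Delta$ is diagonal with $\|\Delta\|\le1$, we have $\gamma(A')\le\gamma(\cA(G))$.

In this subsection, ``bounded'' means bounded in norm by an absolute constant. The matrices $B$, $C$, and $\cA(G)$ are bounded, since their absolute row and column sums are. By Theorem~\ref{thm:main} and Corollary~\ref{cor:cut}, it suffices to find for each $k$ a bounded matrix $T$ that is $k$-admissible for $\cA(G)$.

Let $k\le N$. Up to ordering, the leading block of size $k$ is a direct sum of unit triangular $0/1$ matrices of size at most two. Its inverse is bounded, and we take for $T$ the Schur complement, padded with zeros.

Let $k>N$, and suppose that the first $k$ indices include $j$ steps and $h$ guards. We claim that $W_j^+$ is bounded, that $\rk W_j\le N-h$, and that
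\begin{equation}\label{eq:ranges}
	B_j=W_jW_j^+B_j,\qquad C_j=C_jW_j^+W_j.
\end{equation}

Case 1: $j$ is a test, so that $h=0$. Since $G^2=G$, we have $(I+G)^{-1}=I-G/2$. For a positive clause, $W_j=I+G-ba^T$ and
\[ 1-a^T(I+G)^{-1}b=\tfrac12a^TGb\ge\tfrac12, \]
because $a^TGb$ counts the true variables of the clause. By the Sherman--Morrison formula, $W_j$ has a bounded inverse. A negative clause is handled in the same way, since $b^TGa$ counts its false variables.

Case 2: $j$ is not a test. Then $W_j$ is a direct sum of blocks $G_s+I$, $G_s+\diag(0,1)$, and $G_s$. The first two kinds are invertible. The third has rank one, and it occurs exactly when both closing steps of $s$ are among the first $j$. This happens for at least $h$ variables. For each such $s$, rows $s$ and $r+s$ of $B_j$ vanish, as do the same columns of $C_j$. The claim follows.

Let $T$ equal $I-C_jW_j^+B_j$ on the steps after $j$. Let it agree with $\cA(G)$ on the guards after $h$ and their partners, and let it vanish elsewhere. Then $T\in\cT_k$ is bounded. Eliminating the first $j$ steps and using~\eqref{eq:ranges}, we get
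\[ \rk(\cA(G)-T)=j+\rk\begin{pmatrix}W_j&B_j\\C_j&C_jW_j^+B_j\end{pmatrix}+2h=j+\rk W_j+2h\le N+j+h\le k. \]
Hence $\gamma(A')\le c_*$ for an absolute constant $c_*$.

\subsection{Unsatisfiable formulas}

Suppose that $\|A-A'\|\le K\varepsilon$ and that $A'$ has an LU factorization with remainders $\|S_k\|\le K$. We show that the formula is satisfiable.

Here $O(x)$ denotes a scalar or matrix of norm at most $K^\omega x$, where $\omega$ is an absolute constant independent of $\kappa$. This absorbs powers of $n$. No estimate below is iterated, so one $\omega$ serves throughout. Taking $\kappa$ large then makes every $O(\sqrt t)$ term as small as we need.

Put $\eta=\delta t^{-r}=t^{4r}$. Write $\Delta^{-1}A'\Delta^{-1}=\cA(G)+E$, choosing $G$ so that $E$ vanishes on the head block. The entries of $A'-A$ are $O(\delta^2)$. Hence $E=O(\eta)$, $G=O(t^{-2r})$, and for $1\le i,s\le r$,
\begin{equation}\label{eq:sizes}
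	G[r+s,i]=O(t^{s-i}),\qquad G[i,r+s]=O(t^{s-i}),\qquad G[r+s,r+s]=O(t).
\end{equation}
The matrix $R_k=\Delta^{-1}(A'-S_k)\Delta^{-1}$ has rank at most $k$. It agrees with $\cA(G)+E$ in its first $k$ rows and its first $k$ columns. Its trailing block of size $n-N$ is $O(1)$.

\paragraph{Step 1: bounded inverses.}
Put $F_s=G[1:s,1:s]$. We show that
\begin{equation}\label{eq:inv}
	F_s^{-1}=O(1)\quad(1\le s\le r),\qquad W_j^{-1}=O(1)\quad\text{for every test }j.
\end{equation}
Consider a matrix $\left(\begin{smallmatrix}F&P\\P'&D\end{smallmatrix}\right)$ with blocks of size $m$ and rank at most $m$, where $P$ and $P'$ are $I+O(\eta)$ and $D=O(1)$. Its second block row must be $DP^{-1}$ times the first. So $F$ is invertible, with $F^{-1}=(P')^{-1}DP^{-1}=O(1)$.

Restrict $R_s$ to the indices $1,\dots,s$ and the closing steps $(e_i,e_i)$ with $i\le s$. This gives such a matrix with $F=F_s$.

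For a test $j$, restrict $R_{N+j}$ to the head, the first $j$ steps, and the closing steps listed in the order $e_1,\dots,e_N$. Eliminate the block $I_j+O(\eta)$ of the first $j$ steps. This leaves such a matrix with $m=N$ and $F=W_j+O(\eta)$. Since $\eta$ is small, \eqref{eq:inv} follows.

\paragraph{Step 2: dependent rows and columns.}
For each $s\le r$, we find a row $\lambda_s$ and a column $\mu_s$, both of length $s$, with
\begin{equation}\label{eq:dep}
	G[r+s,:]=\lambda_sG[1:s,:]+O(t),\qquad G[:,r+s]=G[:,1:s]\,\mu_s+O(t).
\end{equation}
Let guard $s$ be preceded by $j$ steps, so that its position is $k=N+j+s$. Let $J$ consist of the first $j$ steps, the first $s$ guards, and their partners. Take the rows of $R_k$ in the head and in $J$. Take its columns in the head, in the steps after $j$, and in $J$. This submatrix is
\[
	\left(\begin{array}{cc|ccc}
		G+BC&B_j&B[:,1:j]&0&0\\\hline
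		C[1:j,:]&0&I_j&0&0\\
		0&0&0&0&I_s\\
		0&O(1)&0&I_s&O(1)
	\end{array}\right)+O(\eta).
\]
The lower right block has size $j+2s$ and has an inverse that is $O(1)$. Its Schur complement is $(W_j\ \ B_j)+O(\eta)$, which has rank at most $k-j-2s=N-s$. So the left kernel $\mathcal Z$ of this Schur complement has dimension at least $s$.

Let $z\in\mathcal Z$, and put $z'=z[1:s]$ and $z''=z[r+1:r+s]$. Both $zB_j$ and $zW_j$ are $O(\eta\|z\|)$, and hence so is $zG=zW_j-zB_jC_j$. The columns of $B_j$ are the vectors $e_i$ and $e_{r+i}$ with $s<i\le r$. So the entries of $z$ outside $z'$ and $z''$ are $O(\eta\|z\|)$. Since $G=O(t^{-2r})$, we obtain
\begin{equation}\label{eq:z}
	z'G[1:s,:]+z''G[r+1:r+s,:]=O(t^{2r}\|z\|).
\end{equation}
Multiply the first $s$ columns of~\eqref{eq:z} by $F_s^{-1}$ and use~\eqref{eq:sizes}. This gives $z'=O(t^{-r}\|z''\|)+O(t^{2r}\|z\|)$, and therefore $z=O(t^{-r}\|z''\|)$. So the map $z\mapsto z''$ is injective on $\mathcal Z$. Since $\dim\mathcal Z\ge s$, it is also surjective.

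Choose $z\in\mathcal Z$ with $z''=e_s^T$. Then the right side of~\eqref{eq:z} is $O(t^r)$, and $\lambda_s=-z'$ satisfies~\eqref{eq:dep}. The same argument for $R_k^T$ gives $\mu_s$.

\paragraph{Step 3: one of $\lambda_s$ and $\mu_s$ is small.}
By~\eqref{eq:sizes}, there are scalars $\xi,\zeta=O(1)$ such that
\[ G[r+s,1:s]=\xi e_s^T+O(t),\qquad G[1:s,r+s]=\zeta e_s+O(t). \]
The first $s$ entries of the relations~\eqref{eq:dep}, together with~\eqref{eq:inv}, give
\[ \lambda_s=\xi e_s^TF_s^{-1}+O(t),\qquad\mu_s=\zeta F_s^{-1}e_s+O(t). \]
Put $\phi=e_s^TF_s^{-1}e_s$. Entry $r+s$ of the first relation in~\eqref{eq:dep} now reads $G[r+s,r+s]=\xi\zeta\phi+O(t)$. So $\xi\zeta\phi=O(t)$ by~\eqref{eq:sizes}. The block inversion formula gives
\[ F_s^{-1}e_se_s^TF_s^{-1}=\phi\,\big(F_s^{-1}-(F_{s-1}^{-1}\oplus0)\big), \]
where $F_0$ is empty. The matrix in parentheses is $O(1)$ by~\eqref{eq:inv}. Therefore
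\[ \|\mu_s\|\,\|\lambda_s\|=\|\mu_s\lambda_s\|=O(t). \]

\paragraph{Step 4: the assignment.}
Declare $s$ true if $\|\lambda_s\|\ge\|\mu_s\|$, and false otherwise. Then $\mu_s=O(\sqrt t)$ for true variables, and $\lambda_s=O(\sqrt t)$ for false ones.

Suppose that a positive clause $\mathcal C$, with test $j$, is violated. Pad each $\lambda_s$ with zeros to length $N$, and put
\[ z=a^T-\sum_{s\in\mathcal C}\lambda_s=a^T+O(\sqrt t). \]
By~\eqref{eq:dep}, $zG=O(t)$. Since $a^T(I-ba^T)=0$, we also have $z\Theta_j=O(\sqrt t)$. So $zW_j=O(\sqrt t)$, and~\eqref{eq:inv} gives $z=O(\sqrt t)$. This contradicts $\|a\|=\sqrt3$.

If a negative clause is violated, the column $z=a-\sum_{s\in\mathcal C}\mu_s$ satisfies $W_jz=O(\sqrt t)$, and we reach the same contradiction. So the assignment satisfies the formula. This proves Theorem~\ref{thm:hard}.\qed

\subsection{Consequence for backward stability}

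Let $\mathrm{fl}_\beta(A)$ be the result of rounding each entry of $A$ to the nearest binary floating point number with a $\beta$-bit significand and unrestricted exponent. The unit roundoff is $u=2^{-\beta}$.

\begin{corollary}\label{cor:hard}
	Fix a polynomial $q$. Suppose that a deterministic algorithm receives $\beta$ and $\mathrm{fl}_\beta(A)$, and runs in time polynomial in $\beta$ and the length of its input. Suppose that for every $\beta$ and every real $A$ of size $n$ with $\gamma(A)=\|A\|$, it returns rational triangular factors with
	\[ \|A-LU\|\le2^{q(n)}u\,\|A\|,\qquad g(L,U)\le2^{q(n)}\|A\|. \]
	Then $\mathrm P=\mathrm{NP}$.
\end{corollary}

\begin{proof}
	Given a formula, build $A$ and $\varepsilon$ as above, with $p$ to be chosen below. We may assume $\sqrt{N+1}\ge c_*$. The number $\varepsilon$ is a power of two, and we choose $\beta$ so that $u=\varepsilon$. Let $f=e_1+\dots+e_{N+1}\in\mathbb R^{n+1}$. For $D$ of size $n$, write $D^\sharp=ff^T+(0_1\oplus D)$.

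	Every entry of $A^\sharp$ is zero, a signed power of two, or of the form $1+\delta^2t^{-2s}$, where $\delta^2t^{-2s}$ is a power of two in $[2u,1)$. These are all floating point numbers. Run the algorithm on $A^\sharp$ for its allotted time. If it returns triangular matrices $\hat L,\hat U$, delete their first rows and columns to get $L,U$. Accept if and only if this happens and
	\[ \|A-LU\|\le K\varepsilon,\qquad g(L,U)\le K. \]
	These are semidefiniteness tests on rational matrices, so they take polynomial time. By the previous subsection, we never accept an unsatisfiable formula.

	Now let the formula be satisfiable, and let $A'$ be the matrix built from a satisfying assignment. The matrix $(A')^\sharp$ differs from $A^\sharp$ only where $A^\sharp$ equals $1$, and there it is larger by at most $u/2$. So $\mathrm{fl}_\beta((A')^\sharp)=A^\sharp$. We have $\sqrt{N+1}\le\|(A')^\sharp\|\le N+4$. Taking $ff^T$ as the first rank-one term, followed by an optimal factorization of $A'$, shows that $\gamma((A')^\sharp)=\|(A')^\sharp\|$. So the guarantee applies to $(A')^\sharp$.

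	It gives $g(L,U)\le(N+4)2^{q(n+1)}$. The matrices $LU$ and $A'$ are the Schur complements of the $(1,1)$ entries of $\hat L\hat U$ and $(A')^\sharp$, and the latter entry equals $1$. Hence $\|A-LU\|$ is at most $2^{q(n+1)}\varepsilon$ times a fixed polynomial in $n$, provided $(N+4)2^{q(n+1)}\varepsilon\le1/2$. For a sufficiently large polynomial $p$, this proviso holds and we accept.
\end{proof}

\section{Conclusion}

The slack $d_k$ in the nullity condition has an exact meaning. Over the real or complex numbers, it is the number of singular values of $Z_k$ that may exceed the growth of a factorization. Over a principal ideal domain, it is the number of Smith--McMillan entries of $Z_k$ that may have a denominator. In both settings, these separate conditions on each $k$ are also sufficient.

For the stability problem raised in~\cite{Darve}, the answer depends on the data. From an exact rational matrix, factors of nearly optimal growth can be found in polynomial time. From a rounded matrix they cannot, unless $\mathrm P=\mathrm{NP}$. The hardness result concerns the worst case, with a precision that grows polynomially with $n$. It leaves room for efficient floating point methods when the relevant singular values are well separated from the rounding level.

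\appendix

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
	Gaussian elimination on rational matrices takes polynomial time~\cite{Schrijver}. So we can compute ranks, kernels, generalized inverses, orthogonal projectors, and diagonalizations of symmetric matrices by congruence in polynomial time. If some $d_k$ is negative, we report that there is no factorization. Assume from now on that all $d_k\ge0$.

	Identify each $T\in\cT_k$ with its trailing block. Let $\Pi=X_k^TX_k$ and $\Pi'=Y_kY_k^T$ be the orthogonal projectors associated with $\mathcal X_k$ and $\mathcal Y_k$. They are rational. The rational matrix
	\[ \bar Z=\Pi(A_{22}-A_{21}A_{11}^-A_{12})\Pi' \]
	has the same non-zero singular values as $Z_k$. By Lemma~\ref{lem:rank}, $T$ is $k$-admissible if and only if $\rk(\bar Z-\Pi T\Pi')\le d_k$.

	\emph{The bound $c$ and the matrices $T_k$.} For rational $c>0$, diagonalize $c^2I-\bar Z^T\bar Z$ by congruence. The number of negative diagonal entries is $\pi_c(Z_k)$. So we can test Property~\ref{prop:c}. Since $\gamma(A)\le\max_k\|Z_k\|$, which is at most exponential in a polynomial of the input length, bisection finds a rational $c>0$ with $\gamma(A)\le c\le\gamma(A)+\eta/2$.

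	For this $c$, the diagonalization gives a rational subspace of codimension at most $d_k$ on which $\|\bar Zy\|\le c\|y\|$. Let $\Omega$ be its orthogonal projector, and put $T_k=\bar Z\Omega$. Then $\|T_k\|\le c$. The matrix $T_k$ is $k$-admissible, because $\bar Z-\Pi T_k\Pi'=\bar Z(I-\Omega)\Pi'$.

	\emph{Rounding.} Repeated use of~\eqref{eq:update} could make the bit lengths grow too fast. We therefore round after each step, in a way that preserves admissibility exactly. Put $\theta=\min(\eta,1)/(4n)$, and let $S$ be rational and $k$-admissible with $\|S\|\le c+1$. Elimination with complete pivoting gives $\bar Z-\Pi S\Pi'=EF$, with inner dimension at most $d_k$. The entries of $E$ and $F$ have modulus at most $2^n(\|\bar Z\|+c+1)$. Since $EF=\Pi EF\Pi'$, we have
	\[ S=(S-\Pi S\Pi')+\bar Z-\Pi EF\Pi'. \]
	On the right side, round the entries of $S$, $E$, and $F$ to multiples of $2^{-\ell}$, and call the result $\hat S$. If $\hat E$ and $\hat F$ are the rounded factors, then $\bar Z-\Pi\hat S\Pi'=\Pi\hat E\hat F\Pi'$. So $\hat S$ is $k$-admissible. We get $\|S-\hat S\|\le\theta$ with an $\ell$ that is polynomial in the bit length of $A$ and $\eta$. The bit length of $\hat S$ then has a polynomial bound that does not depend on $S$.

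	\emph{The iteration.} Start with $\hat S_n=0$. Suppose that $\hat S_k$ is $k$-admissible with norm at most $c+(n-k)\theta$. Perform one step of the proof of Theorem~\ref{thm:main}, with this bound in place of $c$. The vector $w$ of Lemma~\ref{lem:exchange} is found by solving a rational linear system. The step gives a $(k-1)$-admissible matrix $\hat S_k+L[:,k]\,U[k,:]$ with the same norm bound. Round it to obtain $\hat S_{k-1}$. Each of the $n$ steps has input of polynomial length, so it takes polynomial time.

	At the end $\hat S_0=A$, by admissibility. The $k$-th remainder of $L,U$ differs from $\hat S_k$ by at most $n$ rounding errors of norm at most $\theta$. Hence $\|A-LU\|\le n\theta\le\eta$ and $g(L,U)\le c+2n\theta\le\gamma(A)+\eta$.
\end{proof}

\end{document}
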